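# A Sampling Proof of the Denseness of a Class of Normalized Random Measures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Trippa and Favaro showed that their class $\mathcal C$ of non-parametric priors is dense among the homogeneous normalized random measures with independent increments (NRMIs) without fixed atoms. We give a short proof of this result. Updating a Dirichlet process with a Poisson number of observations from the target NRMI, after discarding the species whose frequency exceeds a threshold, produces a member of $\mathcal C$. Denseness then follows from the strong law of large numbers. The approximating priors have explicit parameters, and convergence in total variation holds almost surely. The same Poisson sample yields the posterior characterization of NRMIs without fixed atoms. From it we deduce that the predictive distributions of the class $\mathcal C$ can be sampled exactly by rejection.

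*Key words:* Bayesian bootstrap, Bayesian non-parametrics, completely random measures, Dirichlet process, exact sampling, normalized random measures with independent increments, Poisson sampling

## 1. Introduction

Ferguson (1973) observed that the Dirichlet process is a Gamma random measure divided by its total mass. Applying the same operation to other completely random measures (CRMs; Kingman, 1967) leads to the normalized random measures with independent increments (NRMIs) of Regazzini *et al.* (2003). An NRMI $\tilde p$ serves as a prior in the model

$$X_l\mid\tilde p\ \overset{\text{i.i.d.}}{\sim}\ \tilde p,\qquad l\ge1, \tag{1}$$

where the distinct values of the $X_l$ may be read as species. The posterior distribution of $\tilde p$ was described by James *et al.* (2009). See also James (2002) and Favaro & Teh (2013), where it is approached through Poisson partition calculus and the Palm formula.

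Trippa & Favaro (2012) singled out a family of homogeneous NRMIs, the class $\mathcal C$, whose Lévy intensities are finite sums of Gamma kernels. Their central approximation result (their proposition 2) says that any homogeneous NRMI $\tilde p$ without fixed atoms can be coupled with members $\tilde p_i$ of $\mathcal C$ in such a way that

$$\lim_{i\to\infty}\mathbb P\Big(\sup_B|\tilde p(B)-\tilde p_i(B)|>\varepsilon\Big)=0\qquad\text{for every }\varepsilon>0. \tag{2}$$

They also used coupling from the past (Propp & Wilson, 1996) to sample exactly from the predictive distributions of any member of $\mathcal C$.

The only earlier proof of (2) known to us is theirs. We compare with it as it is laid out in their section 3.1, without reference to their online supplement. It first treats CRMs with finitely many jumps, by rounding each jump and replacing it with a Gamma variable. A general CRM is then split into small and large jumps. The finite case is applied at each truncation level, a diagonal sequence is selected, a vanishing Gamma CRM is added, and the errors are carried through the normalization. The first stage is an instance of approximation by Gamma mixtures, for which see Dalal & Hall (1983) and Nguyen (2026). Couplings of CRMs have since been studied by optimal transport in Catalano & Lavenant (2023).

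Our purpose is to prove (2) in a single stage. We draw a sample of Poisson size from $\tilde p$ and let $\tilde p_i$ be a Dirichlet process updated with that sample. Every observed species receives a Gamma weight of integer shape, which is the form required by $\mathcal C$ once the shapes are bounded. The normalized weight of every species converges by the law of large numbers, and for a discrete limit this already gives convergence in total variation. The proof needs no preliminary finite case, no splitting of the jumps, no diagonal selection and no probability estimates. It also gives more than (2), since the convergence is almost sure and the parameters of $\tilde p_i$ are given by a formula.

The ingredients are classical. Exponential weighting of a sample is the Bayesian bootstrap of Rubin (1981). Updating a Gamma random measure with a Poisson sample is the mechanism of the transition function of Ethier & Griffiths (1993); see also Papaspiliopoulos *et al.* (2016). The law of the counts in a Poisson sample from a CRM is given by Zhou *et al.* (2017), and Broderick *et al.* (2018) obtain the posterior of a CRM given such counts by thinning and marking. Our contribution is the observation that this update leads into the class $\mathcal C$ and so proves its denseness.

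Section 2 introduces the Poisson sample and states the posterior characterization of NRMIs, which we also derive from that sample. Section 3 contains the denseness theorem and a description of the posterior distributions in $\mathcal C$. Section 4 turns this description into an exact sampler that uses no Markov chain. The proofs for sections 2 and 3 are in the Appendix. The proof of denseness comes first there and is independent of the others.

## 2. NRMIs

Let $\mathbb X$ be a complete separable metric space with Borel sets $\mathcal X$. Throughout, $\alpha$ is a non-atomic measure on $\mathbb X$ with total mass $a\in(0,\infty)$, and $\|\mu-\mu'\|=\sup_{B\in\mathcal X}|\mu(B)-\mu'(B)|$. Let $\nu(ds,dx)=\rho(ds\mid x)\alpha(dx)$ be an infinite measure on $(0,\infty)\times\mathbb X$ with $\int\min(s,1)\,d\nu<\infty$. If $(S_j,\bar X_j)_{j\ge1}$ are the points of a Poisson process with intensity $\nu$, then

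$$\tilde\mu=\sum_{j\ge1}S_j\delta_{\bar X_j}$$

is a CRM with Lévy intensity $\nu$. Almost surely the $\bar X_j$ are distinct and $T=\tilde\mu(\mathbb X)$ lies in $(0,\infty)$.

**Definition 1.** *The NRMI with intensity $\nu$ is $\tilde p=\tilde\mu/T$. It is homogeneous if $\rho(ds\mid x)=\rho(ds)$.*

A Gamma CRM with parameter $\alpha'$ and rate $b$ gives independent masses to disjoint sets, the mass of $B$ being Gamma with shape $\alpha'(B)$ and rate $b$. Here the finite measure $\alpha'$ may have atoms. Normalization gives the Dirichlet process with parameter $\alpha'$. For $\alpha'=\alpha$ the Lévy intensity is $s^{-1}e^{-bs}ds\,\alpha(dx)$.

We use freely that Poisson processes are preserved by restriction, projection and independent superposition. The only other fact needed is the *marking theorem* (Kingman, 1993, section 5.2). If the points $y$ of a Poisson process with intensity $\lambda$ receive conditionally independent marks with laws $Q(y,\cdot)$, then the marked points form a Poisson process with intensity $\lambda(dy)Q(y,dm)$.

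We now give the sample a random size. Let the $X_l$ be i.i.d. from $\tilde p$ given $\tilde\mu$, and let $\Lambda$ be an independent Poisson counting process of unit rate. For $u>0$ set

$$M_u=\Lambda(uT),\qquad N_j(u)=\#\{l\le M_u:X_l=\bar X_j\}.$$

A multinomial vector with a Poisson number of trials has independent Poisson entries. Hence, given $\tilde\mu$, the counts $N_j(u)$, $j\ge1$, are independent, and

$$\mathbb P(N_j(u)=r\mid\tilde\mu)=\pi_r(uS_j),\qquad\text{where }\pi_r(y)=e^{-y}y^r/r!. \tag{3}$$

For a fixed sample size $n\ge1$, write $X^{(n)}=(X_1,\dots,X_n)$. Let $X_1^*,\dots,X_k^*$ be its distinct values and $n_1,\dots,n_k$ their frequencies. Let $U_n$ be the time at which $M_u$ reaches $n$. Then $TU_n$ is a Gamma variable with shape $n$ and rate 1, independent of $(\tilde\mu,X^{(n)})$, so $U_n$ is the latent variable of James *et al.* (2009). Put

$$\Psi(u)=\int(1-e^{-us})\,\nu(ds,dx),\qquad\kappa_r(u,x)=\int s^re^{-us}\rho(ds\mid x).$$

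The following result, quoted as theorem 1 by Trippa & Favaro (2012), is needed only for sections 3.2 and 4.

**Theorem 1.** (Cf. James *et al.*, 2009) *Let $\tilde p$ be an NRMI as in definition 1, homogeneous or not. Given $X^{(n)}$ and $U_n=u$, the measure $\tilde\mu$ is distributed as*

$$\tilde\mu^{(u)}+\sum_{l=1}^kJ_l\delta_{X_l^*}, \tag{4}$$

*where*

(i) *$\tilde\mu^{(u)}$ is a CRM with intensity $e^{-us}\nu(ds,dx)$;*

(ii) *$J_l$ has law $s^{n_l}e^{-us}\rho(ds\mid X_l^*)/\kappa_{n_l}(u,X_l^*)$;*

(iii) *$\tilde\mu^{(u)},J_1,\dots,J_k$ are independent.*

*Accordingly, $\tilde p$ is distributed as (4) divided by its total mass. The density of $U_n$ given $X^{(n)}$ is proportional to*

$$u^{n-1}e^{-\Psi(u)}\prod_{l=1}^k\kappa_{n_l}(u,X_l^*). \tag{5}$$

## 3. The class $\mathcal C$

**Definition 2.** (Trippa & Favaro, 2012) *Let $\gamma\ge0$ be an integer, $\tau>0$, $\beta_0>0$ and $\beta_1,\dots,\beta_\gamma\ge0$. The member of $\mathcal C$ with parameter $(\alpha,\gamma,\tau,\beta)$ is the NRMI with intensity*

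$$\sum_{r=0}^{\gamma}\beta_rs^{r-1}e^{-\tau s}\,ds\,\alpha(dx). \tag{6}$$

The term $r=0$ is a Gamma CRM. Each term $r\ge1$ contributes finitely many atoms, whose weights are sums of $r$ independent exponential variables. We shall realize such an atom as a species that has been observed $r$ times.

### 3.1. Denseness of $\mathcal C$

Let $\tilde p$ be a homogeneous NRMI. Take standard exponential variables $E_1,E_2,\dots$ and a Gamma CRM $\eta$ with parameter $\alpha$ and rate 1, independent of each other and of everything above. For each integer $i\ge1$, attach the weight $E_l$ to the observation $X_l$, $l\le M_i$. Discard any species observed more than $i^2$ times, and add $\eta$:

$$G_{i,j}=\sum_{l\le M_i}E_l\,\mathbb 1(X_l=\bar X_j),\qquad
\tilde\mu_i=\eta+\sum_{j:\,1\le N_j(i)\le i^2}G_{i,j}\,\delta_{\bar X_j},\qquad
\tilde p_i=\frac{\tilde\mu_i}{\tilde\mu_i(\mathbb X)}. \tag{7}$$

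Given the sample, $\tilde p_i$ is a Dirichlet process updated with the retained observations. The threshold serves only to make $\gamma$ finite. Our main result identifies the unconditional law of $\tilde p_i$ and its limit.

**Theorem 2.** *Let $\tilde p$ be a homogeneous NRMI as in definition 1, with intensity $\rho(ds)\alpha(dx)$. Then $\tilde p_i$ in (7) belongs to $\mathcal C$, with parameter $(\alpha,i^2,1,\beta^{(i)})$, where*

$$\beta_0^{(i)}=1,\qquad\beta_r^{(i)}=\frac1{(r-1)!}\int_0^\infty\pi_r(it)\,\rho(dt),\quad1\le r\le i^2. \tag{8}$$

*Moreover, $\|\tilde p-\tilde p_i\|\to0$ almost surely. In particular, (2) holds.*

No density or further moment is required of $\rho$. As an example, take the generalized Gamma intensity $\rho(ds)=s^{-1-\sigma}e^{-bs}ds/\Gamma(1-\sigma)$, with $0<\sigma<1$ and $b\ge0$. Writing $(c)_m=\Gamma(c+m)/\Gamma(c)$, formula (8) becomes

$$\beta_r^{(i)}=\frac{(1-\sigma)_{r-1}\,i^r}{r!\,(r-1)!\,(i+b)^{r-\sigma}}.$$

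*Remark 1.* The proof also shows that $\tilde\mu_i(\mathbb X)/i\to T$. Therefore $(\tilde\mu_i-\eta)/i$, whose intensity is a finite weighted sum of Gamma densities, converges almost surely to $\tilde\mu$ in total variation. The same holds when $\rho$ is finite: the argument is unchanged on $\{T>0\}$, and both measures vanish on $\{T=0\}$. Thus the approximation of CRMs with finitely many jumps, which is the first stage in Trippa & Favaro (2012), comes as a by-product.

*Remark 2.* Proposition 2 of Trippa & Favaro (2012) is worded for any measures $\mu_i'=\mu_i^*+\eta_i$ supplied by their construction. These satisfy $\mathbb E[\eta_i(\mathbb X)]=a/i$ and $\mathbb P(\Delta_i>1/i)<1/i$, where $\Delta_i=\|\mu_i^*-\sum_{j:S_j>1/i}S_j\delta_{\bar X_j}\|$. Its substance is the existence of approximants in $\mathcal C$, which theorem 2 provides. Once such measures are given, the triangle inequality yields

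$$\Big\|\tilde p-\frac{\mu_i'}{\mu_i'(\mathbb X)}\Big\|\le\frac2T\|\tilde\mu-\mu_i'\|\le\frac2T\Big(\sum_{j:S_j\le1/i}S_j+\Delta_i+\eta_i(\mathbb X)\Big),$$

and the right-hand side tends to zero in probability.

### 3.2. Posterior distributions of $\mathcal C$

Trippa & Favaro (2012, section 4) observed that a member of $\mathcal C$ is a mixture of Dirichlet processes, and they alternated between $U_n$ and the mixing variable in a Gibbs sampler. We use the same mixture and integrate $U_n$ out.

Fix the parameter $(\alpha,\gamma,\tau,\beta)$ and the sample $X^{(n)}$, and put $\theta=a\beta_0$. Let $q$ be the law of an integer vector $\xi=(Y_1,\dots,Y_\gamma,R_1,\dots,R_k)$ with independent entries such that

$$Y_r\sim\text{Poisson}\big(a\beta_r\Gamma(r)\tau^{-r}\big),\qquad
q(R_l=r)\propto\beta_r\Gamma(n_l+r)\tau^{-r}\quad(0\le r\le\gamma). \tag{9}$$

With further independent locations $X'_{r,h}$ of law $\alpha/a$, define

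$$W=\sum_{r=1}^\gamma rY_r+\sum_{l=1}^kR_l,\qquad
\alpha_\xi=\beta_0\alpha+\sum_{r=1}^\gamma\sum_{h=1}^{Y_r}r\,\delta_{X'_{r,h}}+\sum_{l=1}^k(n_l+R_l)\delta_{X_l^*}. \tag{10}$$

The posterior mixing law differs from the product law $q$ only by a decreasing function of $W$.

**Proposition 1.** *Let $\tilde p$ belong to $\mathcal C$ with parameter $(\alpha,\gamma,\tau,\beta)$. The law of $(U_n,\tilde p)$ given $X^{(n)}$ is obtained as follows. Draw $\xi$ from*

$$q^*(\xi)\propto\frac{q(\xi)}{(\theta+W)_n} \tag{11}$$

*and form $\alpha_\xi$. Then let $\tilde p$ be a Dirichlet process with parameter $\alpha_\xi$ and, independently, let $U_n=\tau Z/Z'$, where $Z$ and $Z'$ are independent Gamma variables with rate 1 and shapes $n$ and $\theta+W$.*

## 4. An exact sampling scheme

Let $\tilde p$ belong to $\mathcal C$ and put $w_h=(\theta)_n/(\theta+h)_n$ for $h\ge0$. These numbers decrease from $w_0=1$ to zero, so (11) can be sampled by rejection (see Devroye, 1986).

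1. Draw $\xi$ from (9) and accept it with probability $w_W$. Repeat until a draw is accepted.
2. Draw the locations $X'_{r,h}$ and form $\alpha_\xi$.
3. For $m=0,1,\dots$, draw $X_{n+m+1}$ from the probability measure proportional to $\alpha_\xi+\sum_{l=1}^m\delta_{X_{n+l}}$.

One trial of step 1 returns $\xi$ with probability $q(\xi)w_W$. The step therefore ends almost surely, and its output has law $q^*$. Step 3 is the urn scheme for a Dirichlet process with parameter $\alpha_\xi$ (Blackwell & MacQueen, 1973). By proposition 1, the sequence produced has exactly the law of $(X_{n+1},X_{n+2},\dots)$ given $X^{(n)}$. There is no monotonicity or coalescence condition to verify.

The acceptance probability in step 1 can be very small. It can be raised to at least one half by treating the small values of $W$ directly. Let $c_h=q(W=h)$, and let $d\ge0$ be the least integer such that

$$w_{d+1}\le A:=\sum_{h\le d}c_hw_h.$$

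Such an integer exists because $c_0>0$ and $w_h\to0$. Replace each trial by the following one.

- With probability $A/(A+w_{d+1})$, return a point of the finite set $\{W\le d\}$, drawn with probabilities $q(\xi)w_W/A$.
- Otherwise, draw $\xi$ from $q$ and accept it with probability $\mathbb 1(W>d)\,w_W/w_{d+1}$.

Every $\xi$ is now returned with probability $q(\xi)w_W/(A+w_{d+1})$. The output again has law $q^*$, and the expected number of trials is at most two. The numbers $c_0,\dots,c_d$ are finite convolutions of the laws of the summands of $W$. The same convolutions allow one to draw first $W\le d$ and then $\xi$, one entry at a time. Their cost depends on $d$, and we make no claim about running times relative to coupling from the past.

## Appendix

### Proof of theorem 2

*Membership in $\mathcal C$.* Given $\tilde\mu$ and the sample, the $G_{i,j}$, $j\ge1$, are sums over disjoint groups of $N_j(i)$ independent exponential variables. Together with (3), this shows that the pairs $(N_j(i),G_{i,j})$ are conditionally independent marks of the points $(S_j,\bar X_j)$. The count equals $r$ with probability $\pi_r(iS_j)$, and the weight is then Gamma with shape $r$ and rate 1. By the marking theorem, the pairs $(G_{i,j},\bar X_j)$ retained in (7) form a Poisson process with intensity

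$$\sum_{r=1}^{i^2}\Big(\int_0^\infty\pi_r(it)\,\rho(dt)\Big)\frac{s^{r-1}e^{-s}}{(r-1)!}\,ds\,\alpha(dx).$$

The integrals are finite because $\pi_r(it)\le1-e^{-it}\le i\min(t,1)$. Adding $\eta$ supplies the term $r=0$ of (6).

*Convergence.* Condition on $\tilde\mu$. By the strong law of large numbers, almost surely,

$$\frac{M_i}{i}\to T,\qquad\frac1m\sum_{l\le m}E_l\to1,\qquad\frac1m\sum_{l\le m}E_l\,\mathbb 1(X_l=\bar X_j)\to\tilde p\{\bar X_j\}\quad\text{for every }j.$$

The first limit gives $M_i\to\infty$, and $M_i\le i^2$ for all large $i$. For such $i$ nothing is discarded, so $\tilde\mu_i=\eta+\sum_{l\le M_i}E_l\delta_{X_l}$. Since $\eta(\mathbb X)<\infty$, the other two limits give $\tilde p_i\{\bar X_j\}\to\tilde p\{\bar X_j\}$ for every $j$. We conclude as in Scheffé (1947). Because $\tilde p$ is carried by the $\bar X_j$, for every $B\in\mathcal X$,

$$\tilde p(B)-\tilde p_i(B)\le\sum_{j\ge1}\big(\tilde p\{\bar X_j\}-\tilde p_i\{\bar X_j\}\big)^+.$$

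Passing to complements shows that the sum bounds $\|\tilde p-\tilde p_i\|$. Its $j$th term tends to zero and is at most $\tilde p\{\bar X_j\}$, so the sum tends to zero by dominated convergence. ∎

### Proof of theorem 1

Fix $u>0$. By (3), the triples $(S_j,\bar X_j,N_j(u))$ form a Poisson process with intensity $\pi_r(us)\nu(ds,dx)$. Those with $r=0$ have intensity $e^{-us}\nu(ds,dx)$ and are independent of the others. For $r\ge1$ the intensity factorizes as

$$\lambda_u(dx,r)\,\frac{s^re^{-us}\rho(ds\mid x)}{\kappa_r(u,x)},\qquad\text{where }\lambda_u(dx,r)=\frac{u^r}{r!}\kappa_r(u,x)\,\alpha(dx).$$

The measure $\lambda_u$ has total mass $\Psi(u)<\infty$, and the second factor is a probability law for $\lambda_u$-almost every $(x,r)$. A Poisson process is determined by its intensity. By the marking theorem, the set $D_u$ of pairs (observed species, frequency) is therefore Poisson with intensity $\lambda_u$, and given $D_u$ the jumps at these species are independent with the laws in (ii). Given $\tilde\mu$ and $D_u$, all orderings of the sample are equally likely, so the ordering carries no further information on $\tilde\mu$. Hence (4) describes the law of $\tilde\mu$ given $X^{(n)}$ and $M_u=n$.

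Now, given $(\tilde\mu,X^{(n)})$, the density of $U_n$ is $T^nu^{n-1}e^{-uT}/(n-1)!=(n/u)\,\pi_n(uT)$. Thus, for every measurable $f\ge0$,

$$\mathbb E\big[f(U_n,X^{(n)},\tilde\mu)\big]=\int_0^\infty\frac nu\,\mathbb E\big[f(u,X^{(n)},\tilde\mu)\,\mathbb 1(M_u=n)\big]\,du. \tag{12}$$

Let $\bar f(u,X^{(n)})$ be the average of $f(u,X^{(n)},\cdot)$ under the law of (4). By the first paragraph, replacing $f$ with $\bar f$ does not change the right-hand side of (12). It therefore does not change the left-hand side, which proves (4).

Finally, fix a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$. The Poisson set $D_u$ consists of $k$ points lying in $(dx_1,n_1),\dots,(dx_k,n_k)$ with probability $e^{-\Psi(u)}\prod_l\lambda_u(dx_l,n_l)$. Each ordering of the sample then has probability $\prod_ln_l!/n!$. So the probability that $M_u=n$, that $X^{(n)}$ induces the given partition, and that $X_l^*\in dx_l$ for each $l$, is

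$$\frac{u^n}{n!}\,e^{-\Psi(u)}\prod_{l=1}^k\kappa_{n_l}(u,x_l)\,\alpha(dx_l).$$

By (12), multiplying by $(n/u)\,du$ gives the joint law of $(U_n,X^{(n)})$, and (5) follows. ∎

### Proof of proposition 1

Condition on $X^{(n)}$ and $U_n=u$, put $v=\tau/(\tau+u)$, and insert (6) into theorem 1. In this paragraph all Gamma laws have rate $\tau+u$. The measure $\tilde\mu^{(u)}$ is the independent sum of a Gamma CRM with parameter $\beta_0\alpha$ and, for each $1\le r\le\gamma$, of $Y_r$ atoms with locations drawn from $\alpha/a$ and Gamma weights of shape $r$. Each $J_l$ is Gamma with a random shape $n_l+R_l$. The vector $\xi$ of these integers has the law (9) with $\tau+u$ in place of $\tau$, that is,

$$\frac{q(\xi)\,v^W}{\mathbb E_q[v^W]}. \tag{13}$$

Given $\xi$ and the locations, (4) is thus a Gamma CRM with parameter $\alpha_\xi$. Its normalization is a Dirichlet process with parameter $\alpha_\xi$, whatever the value of $u$.

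It remains to find the joint law of $(U_n,\xi)$. Integration of (6) gives

$$e^{-\Psi(u)}=v^\theta\exp\Big\{-\sum_{r=1}^\gamma a\beta_r\Gamma(r)\tau^{-r}(1-v^r)\Big\}=v^\theta\,\mathbb E_q\big[v^{\sum_rrY_r}\big]$$

and

$$\kappa_{n_l}(u,X_l^*)=\sum_{r=0}^\gamma\beta_r\Gamma(n_l+r)(v/\tau)^{n_l+r}\propto v^{n_l}\,\mathbb E_q\big[v^{R_l}\big].$$

Hence (5) is proportional to $u^{n-1}v^{\theta+n}\,\mathbb E_q[v^W]$. On multiplying by (13) the expectation cancels, and the joint density of $(U_n,\xi)$ is proportional to

$$q(\xi)\,u^{n-1}(1+u/\tau)^{-(\theta+W+n)}.$$

As a function of $u$, this is proportional to the density of $\tau Z/Z'$. Its integral over $u$ is $q(\xi)\,\tau^n\Gamma(n)/(\theta+W)_n$, which gives (11). ∎
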